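# COMPLEXITY OF A KERNEL-BASED PRIMAL-DUAL INTERIOR-POINT ALGORITHM FOR BLOCK-STRUCTURED LINEAR PROGRAMMING: BEYOND THE SQUARE ROOT OF THE RANK

Claude

*Autonomous unpublished manuscript*

Guerdouh, Chikouche, Touil and Yassine (Kybernetika 59:827–860, 2023) obtained an $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$ iteration bound for linear programming from hyperbolic-logarithmic kernel functions. In this paper, the same kernel functions are aimed at weighted targets that move with the iterate. Suppose that we are given a decomposition of the constraint matrix with a fixed number $h$ of levels and coupling ranks $t_1,\dots,t_h$. From a strictly feasible point in the usual large-update neighbourhood, the resulting deterministic algorithm needs
$$\mathcal O\Big(\sqrt{t_1\cdots t_h}\,\log^{2h+2}n\,\log\frac n\epsilon\Big)$$
iterations in exact arithmetic, for each fixed kernel of the class.

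For an arbitrary matrix, $h=1$ recovers the square-root-of-rank bound of Lee and Sidford up to logarithms. For $h\ge2$, the new bound can be polylogarithmic in $n$ while the rank and the corank are both proportional to $n$. If $k$ rows and columns link any number of blocks of rank at most $d$, it is $\mathcal O(\sqrt{kd}\,\log^6n\log\frac n\epsilon)$.

*Keywords:* linear programming, primal-dual interior-point methods, kernel function, leverage scores, block structure, complexity analysis

*Classification:* 90C05, 90C51, 90C06

## 1. INTRODUCTION

Large linear programming (LP) problems often consist of many small problems joined by a few variables or constraints. Planning under uncertainty and the allocation of shared resources are typical sources. Since the work of Karmarkar [10], interior-point methods (IPMs) have become a standard tool for such problems, and block structure is routinely used to make each Newton step cheaper. We show that it can also reduce the worst-case number of steps.

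For a problem with $n$ variables and $m$ equations, the logarithmic barrier gives $\mathcal O(\sqrt n\log\frac n\epsilon)$ iterations with small updates and $\mathcal O(n\log\frac n\epsilon)$ with large updates [13]. Peng et al. [12] lowered the second bound to $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$ by changing the kernel function (KF), and Bai et al. [2] developed a general analysis of KFs. Guerdouh et al. [7] proved the bound $\mathcal O(n^{3/4}\log\frac n\epsilon)$ for a hyperbolic-logarithmic KF, and matched the bound of [12] with a parametrized version. Ai and Zhang [1] reached $\mathcal O(\sqrt n\log\frac n\epsilon)$ in a wide neighbourhood. Touil and Fathi-Hafshejani [14] report a KF that bridges the gap between large and small updates. All of these bounds contain the factor $\sqrt n$ or a larger one.

Lee and Sidford [11], building on the volumetric barrier of Vaidya [15], replaced $\sqrt n$ by $\sqrt m$ up to logarithms. By duality, $\sqrt{n-m}$ can be used as well. Their result allows two-sided bounds on the variables at no extra cost. A primal-dual version based on leverage scores is due to van den Brand et al. [3]. However, when there are many nontrivial blocks, both $m$ and $n-m$ grow with the number of blocks.

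Other work exploits structure in different ways. The decomposition IPM of Zhao [17] has an iteration bound that grows polynomially with the number of scenarios. Dong et al. [6] use small treewidth to reduce the cost of about $\sqrt n$ steps. Cslovjecsek et al. [4] solve block-structured problems quickly in parallel by parametric search, with exponential dependence on the number of linking rows. Cutting-plane methods such as [15] handle $k$ linking rows or columns in roughly $k$ rounds, each of which solves all the blocks. Vladu [16] obtains the exponent $1/3$ for problems defined by M-matrices. For general LP, Jiang et al. [9] need only $\mathcal O(\log\frac n\epsilon)$ outer iterations, but they recenter with about $n^2$ randomized coordinate steps instead of Newton steps.

We replace $n$ by the product $\omega=t_1\cdots t_h$ of the coupling ranks in a given $h$-level decomposition (Definition 2.1), at the cost of logarithmic factors. Table 1 compares the bounds. We are not aware of an earlier IPM with this dependence on the structure, even for $h=2$.

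| Method | Matrix | Factor multiplying $\log\frac n\epsilon$ |
|---|---|---|
| Large updates [7, 12] | arbitrary | $\sqrt n\log n$ |
| Small updates [13]; wide neighbourhood [1] | arbitrary | $\sqrt n$ |
| Weighted paths [3, 11] | arbitrary | $\sqrt{\min(m,n-m)}\,\log^{\mathcal O(1)}n$ |
| This paper | $k$ linking rows and columns, blocks of rank $\le d$ | $\sqrt{kd}\,\log^6n$ |
| This paper | given decomposition, $h$ fixed | $\sqrt{\omega}\,\log^{2h+2}n$ |

**Tab. 1.** Worst-case iteration bounds.

The gain depends on structure. For a matrix with no useful decomposition, we do not improve on [11]. Our algorithm also differs from that of [7], because it moves its target at every step. It can nevertheless serve as the inner loop of the large-update method of [7], with the same proximity function and threshold $n$ (Corollary 4.3).

Following a sequence of targets is an idea of Jansen et al. [8]. Weights built from leverage scores, and their analysis in a norm mixing a maximum with a weighted Euclidean norm, come from [3, 11]. We add two ingredients.

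- Each block receives leverage weight in proportion to its own total weight.
- The leverage scores are evaluated at a scaling that lags behind the iterate. This lag plays the stabilizing role that Lewis weights play in [11], and it works at all levels at once.

Section 2 describes the algorithm and Section 3 proves the main theorem. Section 4 applies it to the KFs of [7] and gives examples. Section 5 contains concluding remarks.

We use the following notation. The all-one vector is $e$, and $[n]=\{1,\dots,n\}$. Products, quotients, functions and inequalities of vectors are componentwise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $D_a=\operatorname{diag}(a)$. For $T\subseteq[n]$, we put $a(T)=\sum_{i\in T}a_i$, and $E_T$ is the orthogonal projector onto the coordinate subspace $\mathbb R^T$.

## 2. PRELIMINARIES

Let $A\in\mathbb R^{m\times n}$ have rank $m$, with $1\le m<n$. We consider the pair
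$$(P)\quad\min\{c^Tx:Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty:A^Ty+s=c,\ s\ge0\}.$$
A strictly feasible point $(x^0,y^0,s^0)$ is assumed to be known.

Let $\psi$ be a KF that is three times continuously differentiable near $1$, with $\psi'(1)=0$ and $\psi''(1)>0$. Put $\alpha=2/\psi''(1)$. By Taylor's theorem, there is a constant $M\ge1$ such that
$$\left|\alpha\,\frac{\psi'(\exp(r/2))}{\exp(r/2)}-r\right|\le Mr^2\qquad\text{for }|r|\le\frac1M.\tag{1}$$
This is the only property of $\psi$ used in Section 3.

For a target $w>0$, let $v=\sqrt{xs/w}$. The search direction is the unique solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-w\,v\,\psi'(v).\tag{2}$$
For $w=\mu e$, this is the direction of [2, 7]. Our targets will depend on the structure of $A$.

The distance between two subspaces is
$$\operatorname{dist}(U,V)=\dim(U+V)-\dim(U\cap V).$$
It equals the rank of the difference of their orthogonal projectors, so it satisfies the triangle inequality. A subspace $W$ *splits along* a partition $\mathcal P$ of $[n]$ if $W=\bigoplus_{S\in\mathcal P}(W\cap\mathbb R^S)$.

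**Definition 2.1.** Let $t_1,\dots,t_h\in[n]$. A *decomposition of $A$ of type $(t_1,\dots,t_h)$* consists of partitions $\mathcal P_0,\dots,\mathcal P_h$ of $[n]$ and subspaces $W_0,\dots,W_h$ of $\mathbb R^n$ with the following properties.

(i) $\mathcal P_0=\{[n]\}$, each $\mathcal P_l$ refines $\mathcal P_{l-1}$, and $\mathcal P_h$ consists of singletons.

(ii) $W_0=\ker A$, and $W_l$ splits along $\mathcal P_l$.

(iii) $\operatorname{dist}(W_{l-1}\cap\mathbb R^S,\,W_l\cap\mathbb R^S)\le t_l$ for $1\le l\le h$ and $S\in\mathcal P_{l-1}$.

We put $\omega=t_1\cdots t_h$.

Thus, at level $l$, a modification of rank at most $t_l$ breaks each block into independent smaller blocks. The number of blocks is unrestricted. Subsection 4.2 gives examples.

We fix such a decomposition and define
$$\chi=\frac{\max_ix_i^0s_i^0}{\min_ix_i^0s_i^0},\qquad L=\log(16n\chi),\qquad\beta=\frac1{1200hL},\qquad\gamma=50\beta,\qquad\delta=\frac{\beta^2}h,$$
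$$\kappa_l=\sqrt{\frac{t_l}\delta},\qquad C_l=\prod_{j=l+1}^h\frac{\kappa_j}\beta,\qquad\tau_0=\frac\beta M,\qquad\vartheta=\frac{\beta\tau_0}{C_0}.\tag{3}$$
Note that $L\ge3$, $\beta\le1/3600$, $\kappa_l\ge1$ and $C_h=1$.

For $\eta\in\mathbb R^n$ and a subspace $U$, let $P(U)$ be the orthogonal projector onto $D_{\exp(\eta/2)}U$. Define the following functions of $\eta$:
$$\begin{aligned}R_l&=2P(W_l)-I,\\ \Pi_l&=P(W_{l-1}+W_l)-P(W_{l-1}\cap W_l),\\ N_l&=P(W_{l-1}+W_l)+P(W_{l-1}\cap W_l)-I.\end{aligned}$$
The matrix $R_l$ is orthogonal and block diagonal along $\mathcal P_l$. The matrices $\Pi_l$ and $N_l$ are block diagonal along $\mathcal P_{l-1}$, and $\|N_l\|\le1$. Each block of $\Pi_l$ is an orthogonal projector of rank at most $t_l$. Hence the diagonal $\sigma^l$ of $\Pi_l$ satisfies
$$\sigma^l\ge0,\qquad\sigma^l(S)\le t_l\quad(S\in\mathcal P_{l-1}).\tag{4}$$

Let $S_l(i)$ be the block of $\mathcal P_l$ that contains $i$. The *weight vector* $g=g(\eta)$ is the solution of the linear system
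$$g_i=1+\sum_{l=1}^h\lambda_i^l\sigma_i^l,\qquad\text{where }\ \lambda_i^l=\frac\delta{t_l}\,g\big(S_{l-1}(i)\big).\tag{5}$$
This system has the form $g=e+Kg$ with $K\ge0$ entrywise. By (4), the column sums of $K$ are at most $\delta h=\beta^2$. Therefore $g=\sum_{j\ge0}K^je$ is well defined and smooth in $\eta$, and
$$g\ge e,\qquad e^Tg\le\frac n{1-\beta^2}\le2n.\tag{6}$$

The algorithm follows the targets $w=q+\mu g$. In the first stage, $q=x^0s^0$ and $\mu$ increases until $q$ is negligible. In the second stage, $q=0$ and $\mu$ decreases.

---

**Algorithm 1: Kernel-based algorithm with lagged weights**

**Input:** a decomposition of $A$; a KF satisfying (1); an accuracy $\epsilon>0$; a strictly feasible point $(x^0,y^0,s^0)$.

Set $(x,y,s):=(x^0,y^0,s^0)$, $\ q:=xs$, $\ \mu:=\vartheta^2\min_iq_i/(2n)$ and $\bar\eta:=\log(s/x)$.

**while** $x^Ts>\epsilon$ **do**

1. Set $\eta:=\log(s/x)$ and $\hat\eta:=(1-\gamma)\eta+\gamma\bar\eta$.
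2. Set $g:=g(\hat\eta)$ and $w:=q+\mu g$.
3. Solve (2) and set $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$.
4. Set $\bar\eta:=(1-\vartheta)\bar\eta+\vartheta\eta$.
5. If $q\ne0$, set $\mu:=\mu/(1-\vartheta)$. Otherwise set $\mu:=(1-\vartheta)\mu$.
6. If $\max_iq_i\le\vartheta\mu$, set $q:=0$.

**end while**

---

An iteration computes $2h$ orthogonal projectors and solves the two linear systems (2) and (5). Even if sparsity is ignored, this takes $\mathcal O(hn^3)$ arithmetic operations and $\mathcal O(n)$ evaluations of $\psi'$ and elementary functions. We work in exact real arithmetic.

## 3. ANALYSIS OF THE ALGORITHM

A Newton step changes the scaling, the scaling changes the weights, and the new weights call for another step. We construct a norm in which this cycle expands errors by a factor of at most $1+\mathcal O(\beta)$. The factor $1-\gamma$ in Step 1 then makes it a contraction.

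### 3.1. Some technical results

For $g>0$ and $a\in\mathbb R^n$, define
$$\|a\|_T^2=\frac1{g(T)}\sum_{i\in T}g_ia_i^2,\qquad\|a\|_{(l)}=\max_{T\in\mathcal P_l}\|a\|_T,\qquad\|a\|_g=\max_{0\le l\le h}C_l\|a\|_{(l)}.$$
These quantities are monotone in the absolute values of the components of $a$. Moreover, $\|a\|_{(0)}\le\dots\le\|a\|_{(h)}=\|a\|_\infty$, so
$$\|a\|_\infty\le\|a\|_g\le C_0\|a\|_\infty.\tag{7}$$
For another positive vector $g'$, the definition gives
$$\|a\|_{g'}\le\exp\big(\|\log(g'/g)\|_\infty\big)\,\|a\|_g.\tag{8}$$
For $j\le l$, put $\kappa_{j,l}=\kappa_j\cdots\kappa_l$. Since $C_l\kappa_{j,l}=\beta^{l-j+1}C_{j-1}$, we have
$$C_l\sum_{j=1}^l\kappa_{j,l}\|a\|_{(j-1)}\le2\beta\|a\|_g.\tag{9}$$
For $T\in\mathcal P_l$ and $j\le l$, we denote by $T_j$ the block of $\mathcal P_j$ containing $T$.

**Lemma 3.1.** Let $1\le j\le l\le h$.

(i) There are representations
$$R_0=R_l+\sum_{k=1}^l\Pi_kB_k,\qquad N_j=R_l+\sum_{k=j}^l\Pi_kB_{jk},$$
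in which $B_k$ and $B_{jk}$ are block diagonal along $\mathcal P_{k-1}$ and have norm at most $2$.

(ii) The derivative of $\Pi_j$ with respect to $\eta$ in the direction $a$ is
$$\dot\Pi_j=-\tfrac12\big(N_jD_a\Pi_j+\Pi_jD_aN_j\big).$$

P r o o f. The matrices $R_{k-1}$, $R_k$ and $N_k$ all act as $I$ on the scaled space $W_{k-1}\cap W_k$. They all act as $-I$ on the orthogonal complement of the scaled space $W_{k-1}+W_k$. Their differences are symmetric, so the ranges of these differences lie in the range of $\Pi_k$. Now (i) follows by telescoping, with $B_k=R_{k-1}-R_k$, $B_{jj}=N_j-R_j$, and $B_{jk}=B_k$ for $k>j$.

For (ii), differentiate $P=Y(Y^TY)^{-1}Y^T$ with $\dot Y=\frac12D_aY$. This gives
$$\dot P=\tfrac12(D_aP+PD_a)-PD_aP.$$
Apply this formula to the two projectors $\frac12(N_j+I\pm\Pi_j)$ and subtract. □

The next lemma bounds the influence of a coupling on a smaller block. The bound remains valid when the weights are computed at a nearby scaling.

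**Lemma 3.2.** Let $g=g(\hat\eta)$, $1\le j\le l\le h$ and $T\in\mathcal P_l$. Then
$$\|E_T\Pi_j(\hat\eta)\|\le\kappa_j\sqrt{g(T)/g(T_{j-1})}.\tag{10}$$
If $\|\eta-\hat\eta\|_\infty\le1/(8h)$, then
$$\|E_T\Pi_j(\eta)\|\le2\kappa_{j,l}\sqrt{g(T)/g(T_{j-1})}.\tag{11}$$

P r o o f. At $\hat\eta$ we have $\|E_T\Pi_j\|^2\le\|E_T\Pi_j\|_F^2=\sigma^j(T)$. Summing (5) over $T$ gives $g(T)\ge\delta g(T_{j-1})\sigma^j(T)/t_j$. This proves (10).

Put $a=\eta-\hat\eta$ and keep $g$ fixed. For $u\in[0,1]$, let
$$Z(u)=\max_{1\le j\le l\le h}\ \max_{T\in\mathcal P_l}\ \frac{\|E_T\Pi_j(\hat\eta+ua)\|}{\kappa_{j,l}\sqrt{g(T)/g(T_{j-1})}}.$$
The function $Z$ is continuous, and $Z(0)\le1$. By Lemma 3.1(i) and block diagonality,
$$E_TN_jD_a\Pi_j=R_lD_aE_T\Pi_j+\sum_{k=j}^lE_T\Pi_kB_{jk}D_aE_{T_{k-1}}\Pi_j.$$
Hence Lemma 3.1(ii) yields
$$\|E_T\dot\Pi_j\|\le\|a\|_\infty\Big(2\|E_T\Pi_j\|+\sum_{k=j+1}^l\|E_T\Pi_k\|\,\|E_{T_{k-1}}\Pi_j\|\Big).$$
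The normalizing factors multiply, because $\kappa_{j,k-1}\kappa_{k,l}=\kappa_{j,l}$. Integration therefore gives
$$Z(u)\le1+\frac1{8h}\int_0^u\big(2Z(u')+(h-1)Z(u')^2\big)\,du'.$$
As long as $Z\le2$, the right-hand side is at most $3/2$. So $Z$ never reaches $2$, which proves (11). □

**Corollary 3.3.** Let $g=g(\hat\eta)$ and $\|\eta-\hat\eta\|_\infty\le1/(8h)$. Then, for every $a$,
$$\big\|D_g^{-1/2}R_0(\eta)D_g^{1/2}a\big\|_g\le(1+8\beta)\|a\|_g.$$

P r o o f. Denote the vector on the left by $a'$, and let $T\in\mathcal P_l$. By Lemma 3.1(i),
$$\sqrt{g(T)}\,\|a'\|_T\le\|E_TD_g^{1/2}a\|+2\sum_{k=1}^l\|E_T\Pi_k(\eta)\|\,\|E_{T_{k-1}}D_g^{1/2}a\|.$$
For $l=0$, the sum is empty and the inequality holds because $R_0$ is orthogonal. Using (11), we obtain
$$\|a'\|_{(l)}\le\|a\|_{(l)}+4\sum_{k=1}^l\kappa_{k,l}\|a\|_{(k-1)}.$$
Multiply by $C_l$ and apply (9). □

### 3.2. Growth behaviour of the weights

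We now show that $\log g$ has a Lipschitz constant close to one in the same norm.

**Lemma 3.4.** Let $\dot g$ be the derivative of $g=g(\eta)$ in the direction $a$. Then
$$\|\dot g/g\|_g\le(1+7\beta)\|a\|_g.$$

P r o o f. Put $\xi=\dot g/g$ and $f=\sum_j\lambda^j\dot\sigma^j$. Differentiating (5) gives
$$\xi=\frac fg+\mathcal K\xi,\qquad(\mathcal K\xi)_i=\sum_{j=1}^h\frac{\lambda_i^j\sigma_i^j}{g_i}\,\bar\xi_{S_{j-1}(i)},\tag{12}$$
where $\bar\xi_S=\sum_{i\in S}g_i\xi_i/g(S)$. We estimate the two terms separately.

*The term $f/g$.* Let $F_j=D_{\lambda^j}^{1/2}\Pi_j$. Its $i$-th row has squared norm $\lambda_i^j\sigma_i^j$. By (5), every vector $z$ and every block $S$ satisfy
$$\sum_{j=1}^h\|E_SD_zF_j\|_F^2\le g(S)\,\|z\|_S^2.\tag{13}$$
The vector $\lambda^j$ is constant on the blocks of $\mathcal P_{j-1}$, so $D_{\lambda^j}$ commutes with $\Pi_j$ and $N_j$. By Lemma 3.1(ii),
$$z^Tf=-\sum_{j=1}^h\langle D_zF_j,\ N_jD_aF_j\rangle,$$
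where $\langle\cdot,\cdot\rangle$ is the trace inner product.

Fix $T\in\mathcal P_l$, and let $z$ be supported on $T$ with $\|z\|_T=1$. If $j>l$, then $N_j$ commutes with $E_T$. If $j\le l$, we expand $N_j$ by Lemma 3.1(i). This gives
$$|z^Tf|\le\sum_{j=1}^h\|D_zF_j\|_F\|E_TD_aF_j\|_F+2\sum_{k=1}^l\|E_T\Pi_k\|\sum_{j=1}^k\|D_zF_j\|_F\|E_{T_{k-1}}D_aF_j\|_F.$$
Apply the Cauchy–Schwarz inequality to each sum over $j$, followed by (13) and (10). We get
$$|z^Tf|\le g(T)\Big(\|a\|_T+2\sum_{k=1}^l\kappa_k\|a\|_{(k-1)}\Big).$$
The maximum of $z^Tf/g(T)$ over all such $z$ is $\|f/g\|_T$. Since $\kappa_k\le\kappa_{k,l}$, inequality (9) yields
$$\|f/g\|_g\le(1+4\beta)\|a\|_g.\tag{14}$$

*The term $\mathcal K\xi$.* The coefficients in the definition of $(\mathcal K\xi)_i$ are nonnegative and sum to at most one. Therefore
$$g_i(\mathcal K\xi)_i^2\le\sum_{j=1}^h\lambda_i^j\sigma_i^j\,\|\xi\|_{S_{j-1}(i)}^2.$$
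Sum this over $i\in T\in\mathcal P_l$. By (4), each index $j>l$ contributes at most
$$\sum_{S\in\mathcal P_{j-1},\ S\subseteq T}\delta g(S)\|\xi\|_S^2=\delta g(T)\|\xi\|_T^2.$$
By (5), the indices $j\le l$ together contribute at most $g(T)\|\xi\|_{(l-1)}^2$. As $\delta h=\beta^2$, we obtain
$$\|\mathcal K\xi\|_{(l)}\le\beta\|\xi\|_{(l)}+\|\xi\|_{(l-1)},$$
where the last term is absent for $l=0$. Since $C_l\le\beta C_{l-1}$, it follows that $\|\mathcal K\xi\|_g\le2\beta\|\xi\|_g$.

Combining this with (12) and (14) gives $\|\xi\|_g\le\frac{1+4\beta}{1-2\beta}\|a\|_g\le(1+7\beta)\|a\|_g$. □

**Corollary 3.5.** If $g=g(\eta)$ and $\|a\|_g\le\beta$, then
$$\big\|\log\big(g(\eta+a)/g\big)\big\|_g\le\exp(11\beta)\,\|a\|_g.$$

P r o o f. Put $g^u=g(\eta+ua)$ for $u\in[0,1]$. As long as $\|\log(g^u/g)\|_\infty\le2\beta$, Lemma 3.4 and two applications of (8) give
$$\Big\|\frac d{du}\log g^u\Big\|_g\le\exp(4\beta)(1+7\beta)\|a\|_g\le\exp(11\beta)\|a\|_g<2\beta.$$
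By (7) and continuity, the condition holds on all of $[0,1]$. Integration completes the proof. □

### 3.3. An estimation of the proximity after a step

To each state $(x,y,s,q,\mu,\bar\eta)$ of Algorithm 1 we attach the vectors $\eta,\hat\eta,g,w$ of Steps 1 and 2. We also put
$$\rho=\sqrt{\frac w{\mu g}}\ge e,\qquad\|a\|_*=\|\rho a\|_g\ge\|a\|_g.$$
A state is called *centered* if it is strictly feasible and
$$\|\log(xs/w)\|_*\le\tau_0.\tag{15}$$
By (7), a centered state satisfies $\exp(-\beta)w\le xs\le\exp(\beta)w$.

**Lemma 3.6.** If the states $0,\dots,k$ are centered, then $\|\eta^k-\hat\eta^k\|_\infty\le1/(8h)$.

P r o o f. Let $\nu_j=\min_iq_i^j+\mu_j$. Steps 5 and 6 change $\log\nu_j$ by at most $3\vartheta$ per iteration. By (6), for $j\le k$,
$$x^js^j\ge\tfrac12\nu_je,\qquad(x^j)^Ts^j\le4n\chi\nu_j.$$
The vectors $x^k-x^j$ and $s^k-s^j$ are orthogonal. Hence
$$s_i^kx_i^j\le(x^k)^Ts^k+(x^j)^Ts^j\le4n\chi(\nu_k+\nu_j).$$
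Consequently,
$$\exp(\eta_i^k-\eta_i^j)=\frac{(s_i^kx_i^j)^2}{x_i^ks_i^k\,x_i^js_i^j}\le64n^2\chi^2\frac{(\nu_k+\nu_j)^2}{\nu_k\nu_j}\le\exp\big(2L+3\vartheta(k-j)\big).$$
The same bound holds with the two states exchanged. Thus $\|\eta^k-\eta^j\|_\infty\le2L+3\vartheta(k-j)$.

By Step 4, $\bar\eta^k=\sum_{j\le k}\pi_{kj}\eta^j$ is a convex combination. The numbers $\ell_k=\sum_j\pi_{kj}(k-j)$ satisfy $\ell_0=0$ and $\ell_{k+1}=(1-\vartheta)\ell_k+1$, so $\ell_k\le1/\vartheta$. Therefore
$$\|\eta^k-\hat\eta^k\|_\infty=\gamma\|\eta^k-\bar\eta^k\|_\infty\le\gamma(2L+3)\le3\gamma L=\frac1{8h}.\qquad\square$$

**Theorem 3.7.** If a state is centered and $\|\eta-\hat\eta\|_\infty\le1/(8h)$, then the next state is centered.

P r o o f. All norms refer to the current state unless stated otherwise. We repeatedly use $C_0\vartheta=\beta\tau_0$, together with the inequality $Y+j\beta\le Y\exp(2j\beta)$ for $Y\ge\frac12$ and $j\ge0$.

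*The Newton step.* Put
$$r=\log(xs/w),\qquad z=\alpha\Delta x/x,\qquad z'=\alpha\Delta s/s,\qquad a=z+z'.$$
System (2) gives $a=-\alpha\psi'(v)/v$, where $v=\exp(r/2)$. Since $\|r\|_\infty\le\beta/M$, inequality (1) gives $|a+r|\le\beta|r|$. In particular, $\|a\|_*\le(1+\beta)\tau_0$.

The vector $\sqrt{xs}\,z$ lies in $D_{\exp(\eta/2)}\ker A$, and $\sqrt{xs}\,z'$ lies in the orthogonal complement. As $\sqrt{xs}=\sqrt{\mu g}\,\rho v$, it follows that
$$\rho v(z-z')=D_g^{-1/2}R_0(\eta)D_g^{1/2}(\rho va).$$
Corollary 3.3 and the bound $\|\log v\|_\infty\le\beta/2$ now give
$$\|z-z'\|_*\le\exp(10\beta)\tau_0.$$
Hence $\|z\|_*$ and $\|z'\|_*$ are at most $1.1\tau_0$, and the new point is strictly feasible. From $|\log(e+z)-z|\le z^2$ we get $\|\log(e+z)-z\|_*\le1.21\beta\tau_0$, and the same holds for $z'$. Therefore
$$\|\log(x_+s_+/w)\|_*\le4\beta\tau_0,\qquad\|\eta_+-\eta\|_*\le\exp(13\beta)\tau_0.\tag{16}$$

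*The change of the weights.* Steps 1 and 4 give
$$\hat\eta_+-\hat\eta=(1-\gamma)(\eta_+-\eta)+\vartheta(\eta-\hat\eta).$$
Using (7), (16) and $\gamma=50\beta$, we obtain
$$\|\hat\eta_+-\hat\eta\|_g\le\big(\exp(-37\beta)+\beta\big)\tau_0\le\exp(-35\beta)\tau_0.$$
By Corollary 3.5, $\|\log(g_+/g)\|_g\le\exp(-24\beta)\tau_0$. Since $|\log(\mu_+/\mu)|\le2\vartheta$, the vector $u=\log\big(\mu_+g_+/(\mu g)\big)$ satisfies
$$\|u\|_g\le\exp(-20\beta)\tau_0\le\beta.$$

*The change of the target.* Let $w'=q+\mu_+g_+$, which is the new target if Step 6 leaves $q$ unchanged. Then
$$w'/w=e-\rho^{-2}+\rho^{-2}\exp(u).$$
The mean value theorem gives $|\log(w'/w)|\le\exp(\beta)\rho^{-2}|u|$. Since $\rho\ge e$, we have $\|\log(w'/w)\|_*\le\exp(-19\beta)\tau_0$. Together with (16), this yields
$$\|\log(x_+s_+/w')\|_*\le\exp(-11\beta)\tau_0.$$

*The change of the norm.* The norm $\|\cdot\|_*$ is built from the quantities
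$$\|\rho a\|_T^2=\frac1{\mu g(T)}\sum_{i\in T}w_ia_i^2.$$
We have $w'\le\exp(\beta)w$ and $\mu_+g_+\ge\exp(-\beta)\mu g$. In the norm belonging to $(w',\mu_+,g_+)$, the vector $\log(x_+s_+/w')$ therefore has norm at most $\exp(-10\beta)\tau_0$. This proves the claim if Step 6 leaves $q$ unchanged.

Otherwise, $w_+=\mu_+g_+$ and $0\le\log(w'/w_+)\le\vartheta e$. Replacing $w'$ by $w_+$ can only decrease the norm of a given vector. By (7), the new proximity is at most $\exp(-10\beta)\tau_0+C_0\vartheta\le\tau_0$. □

### 3.4. Iteration complexity

**Theorem 3.8.** Let a decomposition of $A$ of type $(t_1,\dots,t_h)$ be given, and let $\psi$ satisfy (1). Let $(x^0,y^0,s^0)$ be any strictly feasible point, and let $0<\epsilon\le(x^0)^Ts^0$. Then all iterates of Algorithm 1 are strictly feasible, and it reaches $x^Ts\le\epsilon$ after at most
$$2+\frac1\vartheta\,\log\frac{16n^2\chi\,(x^0)^Ts^0}{\vartheta^4\epsilon}$$
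iterations, where
$$\frac1\vartheta=M\,h^{h/2}\big(1200h\log(16n\chi)\big)^{2h+2}\sqrt{t_1\cdots t_h}.$$

P r o o f. In the initial state, put $u=\mu g/q$. By (6), $u\le\vartheta^2e$. The inequality $\log(1+t)\le t/\sqrt{1+t}$ for $t\ge0$ gives
$$\rho\,|\log(xs/w)|=\sqrt{\frac{e+u}u}\,\log(e+u)\le\sqrt u\le\vartheta e.$$
By (7), the initial state is centered. Lemma 3.6 and Theorem 3.7 show by induction that every state is centered.

Each iteration changes $\log\mu$ by at least $\vartheta$. The first stage therefore takes at most $\lceil\vartheta^{-1}\log(2n\chi/\vartheta^3)\rceil$ iterations, and it ends with $\mu\le2(x^0)^Ts^0/\vartheta$. In the second stage, (6) gives $x^Ts\le4n\mu$. This stage takes at most
$$\Big\lceil\vartheta^{-1}\log\frac{8n\,(x^0)^Ts^0}{\vartheta\epsilon}\Big\rceil$$
iterations. Adding the two counts gives the stated bound. The formula for $1/\vartheta$ follows from (3). □

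## 4. THE HYPERBOLIC-LOGARITHMIC KERNEL FUNCTIONS

The KFs of [7] are
$$\psi_p(t)=\frac{t^2-1}2+a_p\big(\coth^p(t)-\log t-\coth^p(1)\big),\qquad a_p=\frac{\sinh^2(1)}{\sinh^2(1)+p\coth^{p-1}(1)}.$$
We take $p=1$ or $2\le p\le n$, and write $\Psi(v)=\sum_i\psi_p(v_i)$. Throughout this section, $h$ is fixed and the decomposition is given.

### 4.1. Complexity analysis

**Lemma 4.1.** The function $\psi_p$ satisfies (1) with $M=\mathcal O(p)$. Moreover,
$$\psi_p(t)\ge\frac2{5t}-1\quad(0<t\le1),\qquad\frac{(t-1)^2}2\le\psi_p(t)\le\frac{t^2-1}2\quad(t\ge1).\tag{17}$$

P r o o f. We have
$$\psi_p''(t)=1+a_p\Big(\frac{p(p-1)\coth^{p-2}t}{\sinh^4t}+\frac{2p\coth^pt}{\sinh^2t}+\frac1{t^2}\Big).$$
On $[\frac12,2]$, each nonzero summand is positive and has a logarithmic derivative of absolute value $\mathcal O(p)$. Hence $|\psi_p'''|=\mathcal O(p)\,\psi_p''$ there. It follows that, for $|t-1|\le1/(2p)$, the quantities $\alpha|\psi_p'|$ and $\alpha\psi_p''$ are $\mathcal O(1)$, while $\alpha|\psi_p'''|=\mathcal O(p)$. Taylor's theorem gives (1).

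For $t\le1$, we have $\coth t\ge\coth1$ and $\sinh t\le t\sinh1$. The derivative of the barrier term is therefore at most $-(1-a_p)/t^2$. Since $a_p\le\tanh^2(1)<3/5$, integration gives the first inequality in (17). The other two hold because $\psi_p''\ge1$ and the barrier term is decreasing. □

**Corollary 4.2.** Suppose that the strictly feasible starting point satisfies $\Psi(\sqrt{x^0s^0})\le\tau=\mathcal O(n)$, as in the large-update method of [7]. For $0<\epsilon\le1$, Algorithm 1 with $\psi_p$ stops after
$$\mathcal O\Big(p\sqrt\omega\,\log^{2h+2}n\,\log\frac n\epsilon\Big)$$
iterations.

P r o o f. By (17), each component of $\sqrt{x^0s^0}$ lies between $2/(5\tau+5)$ and $1+\sqrt{2\tau}$. Thus $\chi$ and $(x^0)^Ts^0$ are polynomially bounded in $n$. Since $\omega\le n^h$ and $p\le n$, we also have $\log(1/\vartheta)=\mathcal O(\log n)$. Now apply Theorem 3.8. □

The main estimate of [7] counts the steps needed to restore $\Psi\le\tau$ after a large update of the barrier parameter. For the best choice of $p$, it is $\mathcal O(\sqrt n\log n)$. Algorithm 1 can perform the same task.

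**Corollary 4.3.** Let $(x^0,y^0,s^0)$ be strictly feasible with $\Psi(\sqrt{x^0s^0/\nu})\le n$. Let $\nu_+=(1-\theta)\nu$, where $0<\theta<1$. Run Algorithm 1 with $\psi_p$, replacing its stopping test by "$q=0$ and $\mu\le2\nu_+$". Then it stops after
$$\mathcal O\Big(p\sqrt\omega\,\log^{2h+2}n\,\log\frac n{1-\theta}\Big)$$
iterations, at a strictly feasible point with $\Psi(\sqrt{xs/\nu_+})\le n$.

P r o o f. By (17), $\chi$ and $(x^0)^Ts^0/\nu$ are polynomially bounded in $n$. The iteration count follows as in Theorem 3.8.

Some component of $\sqrt{x^0s^0/\nu}$ has $\psi_p$-value at most $1$, so (17) gives $\max_ix_i^0s_i^0\ge\nu/25$. The second stage therefore begins with $\mu\ge\nu/(25\vartheta)>2\nu_+$. Hence it stops with $2(1-\vartheta)\nu_+\le\mu\le2\nu_+$. By (6) and (15), we then have $xs\ge\nu_+e$ and $x^Ts\le3n\nu_+$. The last inequality in (17) gives $\Psi(\sqrt{xs/\nu_+})\le(3n-n)/2=n$. □

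### 4.2. Examples

Deleting a row changes the kernel of a matrix by distance at most one. The same is true of deleting a column, if its variable is kept as a singleton block and fixed at zero in the modified subspace. This gives the following decompositions. In the bounds, $p$ is fixed and the starting point is as in Corollary 4.2.

**Example 4.4.** Every matrix has decompositions of types $(m)$ and $(n-m)$, obtained with $W_1=\mathbb R^n$ and $W_1=\{0\}$. This recovers the bound of [11] up to logarithms.

**Example 4.5.** Suppose that deleting at most $k$ rows and columns in total leaves a block diagonal matrix whose blocks have rank at most $d$, where $k,d\in[n]$. Let $W_1$ be its kernel, and let $W_2=\mathbb R^n$. The type is $(k,d)$, and the iteration bound is
$$\mathcal O\Big(\sqrt{kd}\,\log^6n\,\log\frac n\epsilon\Big).$$
The number of blocks and the number of variables in a block enter only through $\log n$. Here are three special cases.

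- A two-stage stochastic LP with $k$ first-stage variables and at most $d$ equations per scenario has type $(k,d)$.
- A transportation problem with $k$ sources and any number of sinks has type $(k,1)$.
- All variable-size test problems in [7] have $A=(I\ \ I)$, which is of type $(1,1)$.

**Example 4.6.** Consider an $h$-stage stochastic LP with at most $t$ variables at each node of its scenario tree. Deleting the variables stage by stage gives the type $(t,\dots,t)$. The bound is $\mathcal O(t^{h/2}\log^{2h+2}n\log\frac n\epsilon)$, however widely the tree branches.

Finally, we show that small $\omega$ does not by itself make the ordinary central path easy to follow closely. Let $\mathcal N(\mu)$ be the set of strictly feasible points with $\frac12\mu e\le xs\le2\mu e$. The construction repeats a constraint many times, in the spirit of Deza et al. [5].

**Proposition 4.7.** There are problems of type $(1,1)$, with $m$ and $n-m$ both of order $n$, that have the following property. Every polygonal path from $\mathcal N(1)$ to $\mathcal N(1/24)$ inside $\bigcup_{0<\mu\le1}\mathcal N(\mu)$ has $\Omega(\sqrt n)$ segments.

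P r o o f. Minimize $2Nz_1+\sum_{j=1}^N(u_j+u_j')$ over nonnegative variables, subject to
$$z_i=z_1\ \ (2\le i\le N^2),\qquad u_j-u_j'-z_1=-j\ \ (1\le j\le N),\qquad f_i+f_i'=2\ \ (1\le i\le N^2).$$
Here $n=3N^2+2N$ and $m=2N^2+N-1$. Both the problem and its dual are strictly feasible. Deleting the column of $z_1$ leaves blocks of rank one.

The dual slacks of $u_j$ and $u_j'$ are $1-y_j$ and $1+y_j$. The dual slacks of the $z_i$ sum to $2N+\sum_jy_j$, which lies in $[N,3N]$. On $\mathcal N(\mu)$ with $\mu\le1$, this implies
$$N\mu/6\le z_1\le2N\mu,\qquad\min(u_j,u_j')\le2.$$
Along the path, $z_1$ must therefore cover the interval $[N/12,N/6]$.

Suppose that one segment contains points with $z_1=j+5$ and $z_1=j-5$, where $1\le j\le N$. Then $u_j\ge5$ at the first point and $u_j'\ge5$ at the second. At their midpoint, $\min(u_j,u_j')\ge5/2$, which is impossible. Thus each segment covers a part of $[N/12,N/6]$ of length less than $11$, and there are at least $N/132$ segments. □

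## 5. CONCLUSIONS AND REMARKS

Given a decomposition with a fixed number of levels, the KFs of [7] yield an IPM whose iteration bound is $\sqrt{t_1\cdots t_h}\,\log\frac n\epsilon$ up to powers of $\log n$. For problems with bounded coupling ranks, this replaces the polynomial dependence on $n$ in [7], and on the rank in [11], by a polylogarithmic one. Proposition 4.7 shows that no polygonal path confined to the sets $\mathcal N(\mu)$ can achieve this in general.

The constants and logarithmic exponents are large and have not been optimized. We report no numerical experiments, and we do not address how to find a good decomposition when none is supplied. It also remains open whether the product $t_1\cdots t_h$ can be replaced by the sum $t_1+\dots+t_h$.
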